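# On the optimal approximation of satisfiable $(2+p)$-SAT

Claude

*Autonomous unpublished manuscript*

De Klerk and van Maaren gave rounding guarantees for semidefinite relaxations of $(2+p)$-SAT, where a fraction $p$ of the clauses have length three and the others have length two. For small $p$ their guarantee is $1-p$, which is obtained by ignoring the 3-clauses. In this paper we ask for the best possible guarantee. Assuming the rich 2-to-1 games conjecture with perfect completeness, we show that for every mixture of bounded clause lengths the NP-hardness threshold for approximating satisfiable weighted formulae equals the limiting integrality gap $\rho$ of the canonical semidefinite relaxation. We prove unconditionally that $\rho$ has a phase transition: there is a constant $p_0$, with $1/24\le p_0<0.092$, such that $\rho(p)=1-p$ if and only if $p\le p_0$. Under the conjecture, ignoring the 3-clauses is therefore optimal on a whole interval. The same holds, for small $p$, if they are replaced by any Boolean relation that is not a 2-CNF. Finally, for mixtures of 2-clauses and $k$-clauses with $p$ bounded away from one, we find the NP-hardness threshold for the violated weight, without any conjecture, up to a factor that tends to one as $k\to\infty$.

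**Keywords:** satisfiability, semidefinite programming, hardness of approximation, perfect completeness, phase transition

## 1. Introduction

De Klerk and van Maaren [8] studied the gap relaxation of [9] on $(2+p)$-SAT formulae. According to their theorem 6.1, feasibility of the relaxation allows one to satisfy a fraction
$$\max\{1-p,\ 0.7066p+0.91226(1-p)\}$$
of the clauses. The first term takes no account of the 3-clauses. They also observed that, on random formulae, the relaxation works about as well as on 2-SAT until $p$ reaches a positive value, in line with [1,15].

This raises two worst-case questions. What is the best guarantee for satisfiable formulae, as a function of $p$? And is there again an interval on which one cannot do better than to solve the 2-SAT part?

The answer is known at the end points. It is $1$ for $p=0$, and $7/8$ for $p=1$ by a theorem of Håstad [11]. In between, the algorithm of Karloff and Zwick [13,23] gives $7p/8+0.91226(1-p)$, while padding Håstad's instances shows that it is NP-hard to beat $1-p/8$. We prove the following, with $\rho$ the integrality gap defined in section 2.

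- There is a $p_0\in[1/24,\,0.092)$ such that $\rho(p)=1-p$ exactly when $p\le p_0$ (theorem 3.1).
- For any mixture of bounded clause lengths, it is NP-hard to beat $\rho$ by a constant on *satisfiable* formulae, assuming the rich 2-to-1 games conjecture with perfect completeness (theorem 5.4). A rounding scheme comes arbitrarily close to $\rho$ (theorem 4.2).
- Under the same assumption, the guarantee $1-p$ is optimal for $p\le 1/(r+24)$ if the 3-clauses are replaced by any $r$-ary relation that is not a 2-CNF (theorem 6.1).
- If they are replaced by $k$-clauses, with $k\to\infty$ and $p$ bounded away from one, then randomly perturbing a solution of the 2-SAT part is asymptotically optimal. This NP-hardness result uses no conjecture (theorem 6.2).

We do not determine the exact value of $p_0$, or a closed form for $\rho$ beyond it.

The closest general result is that of Raghavendra [18], who converts semidefinite integrality gaps into hardness results by a reduction from unique games; see [5] for the resulting constants for MAX-2-SAT. Our rounding scheme is that of Raghavendra and Steurer [19], with a small change that preserves clause lengths. The hard instances of [18] are only almost satisfiable, and this distinction can be decisive. Solvable systems of linear equations are easy, while almost solvable ones are as hard as possible [11].

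Rich 2-to-1 games were proposed by Braverman et al. [7] as a starting point for satisfiable instances. In [6] they are shown to turn suitable dictatorship tests into hardness results. Bhangale et al. [3] obtain such tests from integrality gaps for ternary predicates, under conditions that exclude linear structure in the local distributions. These results do not apply directly to SAT. Four 3-clauses can force a local distribution onto the solutions of a linear equation, and 2-clauses can force variables to be equal. The main step in our proof removes these degeneracies without changing the gap. Under the conjecture, Gaussian elimination is therefore of no help for any mixture of clause lengths.

### Outline

Section 2 defines the relaxation and $\rho$. The phase transition is established in section 3, and the rounding scheme is given in section 4. Section 5 contains the matching hardness result. In section 6 we replace the 3-clauses by other constraints.

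## 2. Clause mixtures and their relaxations

Variables $x_1,\dots,x_n$ take values in $\{-1,1\}$, where $1$ means true, and we put $x_0=1$. A clause is a disjunction of literals on distinct variables. The clauses of a formula $\Phi$ carry nonnegative weights with sum one; these are rational in all computational statements. We write $\operatorname{opt}(\Phi)$ for the largest weight satisfied by an assignment.

Clauses have length at most $k$, and constants in $O(\cdot)$ depend on $k$ only. The *profile* of $\Phi$ is $\mathbf p=(p_1,\dots,p_k)$, where $p_j$ is the total weight of the $j$-clauses. Thus $(2+p)$-SAT has profile $(0,1-p,p)$, which we abbreviate to $p$. For a clause $C$, let $I_C$ consist of $0$ and the indices of its variables.

**Definition 2.1.** A formula is *$\delta$-feasible* if there are unit vectors $v_0,\dots,v_n$ and, for each clause $C$, a distribution $\nu_C$ on the satisfying assignments of $C$, such that
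$$\big|v_i^Tv_j-\mathbb E_{\nu_C}x_ix_j\big|\le\delta\qquad(i,j\in I_C). \tag{1}$$

For $\delta=0$ this is the *canonical relaxation* of [13]. It imposes every valid quadratic inequality for every clause, so its feasibility implies that of the gap relaxation. A negated variable is represented by the negated vector. Define
$$\rho_\delta(\mathbf p)=\inf\{\operatorname{opt}(\Phi):\Phi\text{ is $\delta$-feasible with profile }\mathbf p\},\qquad \rho(\mathbf p)=\lim_{\delta\downarrow0}\rho_\delta(\mathbf p).$$
The limit exists because $\rho_\delta$ does not decrease as $\delta$ decreases.

One can change a profile by rescaling the clauses of each length, after adding a clause on new variables for any length that is absent. Hence $|\rho_\delta(\mathbf p)-\rho_\delta(\mathbf p')|\le\|\mathbf p-\mathbf p'\|_1$. It follows that $\rho_\delta\to\rho$ uniformly and that $\rho$ is continuous. Weighted unions of formulae on disjoint variables show that $\rho_\delta$ and $\rho$ are convex.

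## 3. A phase transition for $(2+p)$-SAT

### 3.1. *A formula with a single 3-clause*

Consider the $L$ two-literal clauses
$$a_0\Rightarrow a_1,\quad a_1\Rightarrow a_2,\quad\dots,\quad a_{L-1}\Rightarrow a_L,\qquad\text{where }a_L=\neg a_0. \tag{2}$$
They force $a_0$ to be false. We show that the relaxation still allows $a_0$ to be true with substantial probability. The device of turning a vector through many small angles is familiar from Hardy's ladder argument [4] and from Kindler and O'Donnell [14].

To a probability $q$ and a unit vector $w\perp v_0$ we associate the unit vector
$$v(q,w)=(2q-1)v_0+2\sqrt{q(1-q)}\,w.$$
For such vectors, (1) holds with $\delta=0$ if the literals are true with the probabilities $q$ and their correlation coefficients are the inner products of the vectors $w$.

Let $v_0,w,e$ be orthonormal and let $c=\cos(\pi/L)$. Represent $a_j$ by $v(q_j,w_j)$, where
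$$\frac{q_j}{1-q_j}=c^{L-2j},\qquad w_j=\cos\frac{j\pi}{L}\,w+\sin\frac{j\pi}{L}\,e\qquad(0\le j\le L).$$
Since $q_L=1-q_0$ and $w_L=-w_0$, this is consistent with $a_L=\neg a_0$. Two nested events with probabilities $q_j<q_{j+1}$ have correlation coefficient
$$\sqrt{\frac{q_j(1-q_{j+1})}{(1-q_j)q_{j+1}}}=c=w_j^Tw_{j+1}.$$
Every clause in (2) therefore has the required distribution. The probability of $a_0$ is $q_0=c^L/(1+c^L)$, which exceeds $0.325$ for $L=7$ and $0.346$ for $L=8$.

Now take three copies of (2) on disjoint variables, with $L=7,8,8$, and add the disjunction of their three first literals. The resulting formula has one 3-clause and 23 two-literal clauses, and it is unsatisfiable.

The three values of $q_0$ have sum greater than one, so there are three events with these probabilities that cover a probability space. They define a distribution on the satisfying assignments of the 3-clause. Choose the three vectors $w$ so that their Gram matrix is the correlation matrix of these events. Then the formula is $0$-feasible. With equal weights we obtain
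$$\rho(1/24)\le 23/24. \tag{3}$$

### 3.2. *Two rounding procedures*

We next check that $\rho(p)\ge1-p$. This is a form of Zwick's theorem on almost satisfiable 2-SAT [22]. Given a solution of (1) with $\delta>0$, put $y_i=v_0^Tv_i$, draw a standard Gaussian vector $r$, and let
$$x_i=\operatorname{sign}(y_i+\sqrt\delta\,r^Tv_i).$$

Consider a clause $a\vee b$, and let $A$ and $B$ be the arguments of the sign for its two literals. Put $\ell=\|v_a+v_b\|$. Since $(1-x_a)(1-x_b)=0$ under $\nu_C$, (1) gives $y_a+y_b\ge\ell^2/2-3\delta$. Hence, for a standard normal variable $X$,
$$A+B\ge \ell^2/2-3\delta+\sqrt\delta\,\ell X\ge-\delta(3+X^2/2).$$
If the clause is violated, then $-\delta(3+X^2/2)\le A\le0$. As $A$ is normal with variance $\delta$, this has probability at most
$$\Pr(X^2>\delta^{-1/4})+\sqrt\delta\,(3+\delta^{-1/4})=O(\delta^{1/4}).$$
Letting $\delta\to0$ gives $\rho(p)\ge1-p$.

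Hyperplane rounding sets $x_i=\operatorname{sign}(r^Tv_i)\operatorname{sign}(r^Tv_0)$. If (1) holds with $\delta=0$, it satisfies a 3-clause with probability at least $7/8$ [13,23], and a 2-clause with probability at least $\frac3{2\pi}\arccos(-\frac13)>0.912$ [8, section 6.1]. These probabilities are uniformly continuous functions of the Gram matrix of the vectors indexed by $I_C$. Therefore
$$\rho(p)\ge 0.912(1-p)+7p/8,$$
which exceeds $1-p$ when $p\ge0.092$.

The function $\rho(p)-(1-p)$ is thus continuous, convex and nonnegative. It vanishes at $0$ and, by (3), at $1/24$. We have proved the following.

**Theorem 3.1.** There is a constant $p_0$ with $1/24\le p_0<0.092$ such that $\rho(p)=1-p$ for $0\le p\le p_0$, and $\rho(p)>1-p$ for $p_0<p\le1$.

The example in section 3.1 is exactly feasible. Taking disjoint copies and adding 2-clauses on new variables shows that theorem 6.1 of [8] is best possible for every rational $p\le1/24$.

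## 4. A rounding scheme that attains $\rho$

We need a way to replace arbitrary vectors by boundedly many. It will be used again in section 5.

**Lemma 4.1.** For every $\xi\in(0,1)$ there are a finite set $\mathcal N=-\mathcal N$ of unit vectors and a number $\zeta(\xi)\in(0,\xi]$ with the following property. In every dimension there is an efficiently computable random map $\phi$ from the unit sphere to $\mathcal N$ such that, for all unit vectors $v,v'$:

(a) $|\phi(v)^T\phi(v')-v^Tv'|\le\xi$ with probability at least $1-\xi$;

(b) if $\sigma\in\{-1,1\}$ and $\sigma v^Tv'\ge1-\zeta(\xi)$, then $\phi(v)=\sigma\phi(v')$ with probability at least $1-\xi$.

*Proof.* Let $\mathcal N$ be a symmetric $\xi/4$-net of the unit sphere in $\mathbb R^m$. Let $G$ be a standard Gaussian matrix with $m$ rows, and let $\phi(v)$ be the point of $\mathcal N$ nearest to $Gv/\|Gv\|$. For large $m=m(\xi)$, (a) follows from Chebyshev's inequality.

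The pair $(Gv,\sigma Gv')$ is distributed as $(X,tX+\sqrt{1-t^2}\,Y)$, where $t=\sigma v^Tv'$ and $X,Y$ are independent standard Gaussian vectors in $\mathbb R^m$. The nearest point map is odd and locally constant almost everywhere. So the failure probability in (b) depends only on $t$, and tends to zero as $t\to1$. ∎

We now follow [19]. Given $\varepsilon>0$, choose $\delta\le\varepsilon$ with $\rho_{2\delta}\ge\rho-\varepsilon$ for all profiles. Suppose that $\Phi$ is $0$-feasible, or that $\operatorname{opt}(\Phi)\ge1-\delta^2$. Call the largest left-hand side in (1) the *error* of $C$.

1. Find vectors and distributions for which the weighted average error is at most $3\delta^2$.
2. Apply lemma 4.1 with $\xi=\delta$, and give each variable one of $\lceil1/\delta\rceil$ colours, independently and uniformly.
3. Identify variables that have the same colour and the same $\phi(v_i)$. Try all assignments to the resulting classes and return the best.

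Step 1 is an approximate convex minimization over a product of simplices and the set of correlation matrices. Its optimum is at most $2\delta^2$, so it takes polynomial time [10]. The number of classes in step 3 is bounded.

Call a clause *good* if its error is at most $\delta$, its variables have distinct colours, and the event in (a) holds for all pairs in $I_C$. The other clauses have expected weight $O(\delta)$. After the identification, the good clauses keep their lengths and form a $2\delta$-feasible formula. The expected satisfied weight is therefore at least $\rho_{2\delta}(\mathbf p)-O(\delta)$. Renaming the constants gives the next theorem.

**Theorem 4.2.** For every $k$ and $\varepsilon>0$ there are $\delta>0$ and a randomized polynomial time algorithm with the following property. If $\Phi$ has profile $\mathbf p=(p_1,\dots,p_k)$, and is $0$-feasible or has $\operatorname{opt}(\Phi)\ge1-\delta$, then the algorithm satisfies expected weight at least $\rho(\mathbf p)-\varepsilon$.

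## 5. Hardness for satisfiable formulae

A *2-to-1 game* consists of a bipartite graph on $U\cup V$ and, for each edge $e=(u,v)$, a two-to-one map $\pi_e:[2R]\to[R]$. A labelling satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$. The *value* of the game is the largest fraction of edges that a labelling can satisfy. The game is *rich* if, for each $u\in U$, the fibres of $\pi_e$ for a random edge $e$ at $u$ form a uniformly random partition of $[2R]$ into pairs.

**Conjecture 5.1** (Rich 2-to-1 games with perfect completeness [7]). For every $\beta>0$ there is an $R$ for which it is NP-hard to distinguish rich 2-to-1 games of value $1$ from those of value at most $\beta$.

A random labelling shows that $R\ge1/\beta$ in the second case. We can therefore make $R$ large by making $\beta$ small.

### 5.1. *Removing degeneracy from a vector solution*

We will group variables with nearly equal or opposite vectors into *sites*. Let $S$ be a finite set of sites, and let $0$ be a further site. Suppose that each variable $i$ has a site $s(i)\in S\cup\{0\}$ and a sign $\sigma_i$.

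For a clause $C$, let $S_C\subseteq S$ be the set of nonzero sites of its variables. Let $Z_C$ be the set of $z\in\{-1,1\}^{S_C}$ for which $x_i=\sigma_iz_{s(i)}$ satisfies $C$, where $z_0=1$. Since $C$ is a disjunction, $Z_C$ omits at most one point of the cube.

**Definition 5.2.** An *$\varepsilon$-template* for a formula consists of such sites and signs, a rational $b_s\in(-1,1)$ and a unit vector $w_s$ for each $s\in S$, and a rational distribution $\mu_C$ for each clause, such that:

(T1) the support of $\mu_C$ is exactly $Z_C$, and $\mathbb E_{\mu_C}z_s=b_s$ for $s\in S_C$;

(T2) for some $\lambda_C>0$, the correlation matrix $\Sigma_C$ of $\mu_C$ and the Gram matrix $W_C=(w_s^Tw_t)_{s,t\in S_C}$ are both $\succeq\lambda_CI$, and their entries differ by at most $\varepsilon\lambda_C$.

We now construct a template from a solution of (1) with small $\delta$.

*Choice of scale.* For a given $\tau\in(0,1)$, choose $\eta$, $\theta$ and $\xi$ in this order, each sufficiently small in terms of $k,\varepsilon,\tau$ and its predecessors. Put $\tau^+=\zeta(\xi)$. Define
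$$\tau_1=1/2,\qquad \tau_{l+1}=\tau_l^+,\qquad L=\lceil1/\varepsilon\rceil,\qquad \delta=\tau_{L+1}.$$

Take any $\delta$-feasible formula. Each $I_C$ contains at most $k^2$ pairs. So, for some $l\le L$, the clauses containing a pair with $1-|v_i^Tv_j|\in(\tau_{l+1},\tau_l]$ have weight at most $k^2\varepsilon$. Delete them. Put $\tau=\tau_l$ and use the corresponding $\eta,\theta,\xi$. Note that $\delta\le\tau^+\le\xi$.

*The sites.* Apply lemma 4.1. Fix an outcome in which the clauses containing a pair that fails (a) or (b) have weight at most $2k^2\xi$, and delete these too. Choose a representative $n_s$ from each antipodal pair in $\mathcal N$, with $n_0=\phi(v_0)$. Define sites and signs by $\phi(v_i)=\sigma_in_{s(i)}$.

In a remaining clause, every pair $i,j\in I_C$ is of one of two kinds:

- $s(i)=s(j)$ and $\sigma_i\sigma_jv_i^Tv_j\ge1-\tau^+$;
- $s(i)\ne s(j)$ and $|n_{s(i)}^Tn_{s(j)}|\le1-\tau+\xi$.

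For a pair of the first kind, $\sigma_ix_i=\sigma_jx_j$ has $\nu_C$-probability at least $1-\xi$. Conditioning on all these equalities gives a distribution $\nu'_C$ on $Z_C$ with
$$\mathbb E_{\nu'_C}z_sz_t=n_s^Tn_t+O(\xi),\qquad|\mathbb E_{\nu'_C}z_sz_t|\le1-\tau/2 \tag{4}$$
for distinct $s,t\in S_C\cup\{0\}$.

*The vectors.* Let $\Gamma=(1-\eta)(n_s^Tn_t)+\eta I$, indexed by $S\cup\{0\}$. Its Schur complement
$$M_{st}=\Gamma_{st}-\Gamma_{0s}\Gamma_{0t}\qquad(s,t\in S)$$
satisfies $M\succeq\eta I$. Let the $w_s$ have Gram matrix $(M_{st}/\sqrt{M_{ss}M_{tt}})$, and let $b_s$ be a rational number within $\xi$ of $\Gamma_{0s}$. Then $|b_s|\le1-\eta+\xi<1$.

To check (T2) we use the following observation. Suppose that two matrices of order at most $k$, with diagonal entries at most one, are $\succeq\lambda I$ and differ entrywise by at most $\Delta$. After scaling to unit diagonal they are still $\succeq\lambda I$, and they differ by $O(\Delta/\lambda^2)$.

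*The distributions.* If $S_C$ is empty there is nothing to do. The case $|S_C|=|Z_C|=1$ is excluded by (4). Two cases remain.

*Case 1: $|S_C|=2$ and $|Z_C|=3$.* Write $S_C=\{s,t\}$. Each point of $Z_C$ is singled out by the value of one of $z_s$, $z_t$, $z_sz_t$. By (4), it has $\nu'_C$-mass at least $\tau/4$.

The three points are affinely independent, so their masses are affine functions of the two means. Moving the means by $O(\eta)$ to $b_s,b_t$ gives a rational $\mu_C$ with masses at least $\tau/8$. Its covariance matrix is $\succeq c\tau I$ for an absolute constant $c>0$, and is within $O(\eta)$ of the corresponding submatrix of $M$. For small $\eta$, (T2) holds with $\lambda_C=c\tau/2$.

*Case 2: $Z_C$ is the whole cube, or $|S_C|\ge3$.* There are distributions $\upsilon,\upsilon'$ on $Z_C$ with zero means, such that $\upsilon$ has uncorrelated coordinates and $\upsilon'$ gives mass at least $2^{-k-1}$ to every point of $Z_C$. For the whole cube, take both uniform. Otherwise we may assume that $(-1,\dots,-1)$ is omitted. Let $\upsilon$ be uniform on the points where three fixed coordinates have product $1$. Let $\upsilon'$ be the average of $\upsilon$ and the uniform distribution on the nonconstant strings.

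The mixture
$$(1-\eta)\nu'_C+(\eta-\theta)\upsilon+\theta\upsilon'$$
has means $b_s+O(\xi)$, second moments $\Gamma_{st}+O(\theta)$, and masses at least $2^{-k-1}\theta$. The set $Z_C$ affinely spans $\mathbb R^{S_C}$. We can therefore change the masses by $O(\xi)$ so that they become rational and the means become exactly $b_s$. For small $\xi$ the masses remain positive, and this defines $\mu_C$. Its covariance matrix is within $O(\theta)$ of the corresponding submatrix of $M$. For small $\theta$, (T2) holds with $\lambda_C=\eta/2$.

We record the outcome.

**Lemma 5.3.** For every $k$ and $\varepsilon>0$ there is a $\delta>0$ such that every $\delta$-feasible formula has an $\varepsilon$-template after clauses of weight $O(\varepsilon)$ are deleted.

### 5.2. *The reduction*

Fix a rational profile $\mathbf p$ and a small $\varepsilon>0$. Apply lemma 5.3 to a $\delta$-feasible formula with profile $\mathbf p$ and optimum at most $\rho(\mathbf p)+\varepsilon$. Then restore the profile, using rational weights. If a clause on new variables is needed for this, put its variables at site $0$ with signs that satisfy it. We obtain a fixed formula $\Psi$ with profile $\mathbf p$, an $\varepsilon$-template, and
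$$\operatorname{opt}(\Psi)\le\rho(\mathbf p)+O(\varepsilon). \tag{5}$$

We combine $\Psi$ with a rich game in the manner of [6,7]. A direct analysis is given because the answers at our sites are assignments to several variables.

For each variable $i$ with $s(i)\neq0$, introduce variables $(i,v,x)$, where $v\in V$ and $x\in\{-1,1\}^R$. The variables at site $0$ are kept as they are.

For $z\in\{-1,1\}^{2R}$, let $\chi(z)$ be the product of its entries, and call $z$ *even* if $\chi(z)=1$. An edge $e$ is *compatible* with $z$ if $z=x\circ\pi_e$ for some $x$. By richness, every even string has a compatible edge at every $u$. The weighted clauses of the new formula are generated as follows.

1. Choose a clause $C$ of $\Psi$ by weight, and $u\in U$ with probability proportional to its degree.
2. Draw a matrix with $2R$ independent columns from $\mu_C$, conditioned on all its rows $z^s$ ($s\in S_C$) being even.
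3. Independently for each $s\in S_C$, choose a uniformly random edge $e_s=(u,v_s)$ compatible with $z^s$. Write $z^s=x^s\circ\pi_{e_s}$.
4. Output $C$, with each variable $i$ at a site $s\ne0$ replaced by $(i,v_s,x^s)$.

The new formula has profile $\mathbf p$ and is computed in polynomial time.

Suppose that a labelling satisfies every edge. Give $(i,v,x)$ the value $\sigma_ix_l$, where $l$ is the label of $v$, and give a variable $i$ at site $0$ the value $\sigma_i$. An output clause is then evaluated on the column indexed by the label of $u$, and this column lies in $Z_C$. So the new formula is satisfiable.

For the converse, fix any assignment to the new formula. From now on constants called $c_i$ may depend on the template, and $o(1)$ refers to $R\to\infty$, uniformly in the game and the assignment. We will choose a noise rate $\gamma$, a degree $d$, an influence bound $\kappa$ and finally $\beta$, in this order.

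Let $A_s$ be the set of assignments to the variables of $\Psi$ at site $s$. The fixed assignment defines functions $f_{s,v}:\{-1,1\}^R\to A_s$. For a given $u$, and $\alpha\in A_s$, put
$$g_{s,\alpha}(z)=(1+\chi(z))\Pr\big[f_{s,v}(x)=\alpha\big].$$
The probability is over an edge $e=(u,v)$ compatible with $z=x\circ\pi_e$, and $g_{s,\alpha}=0$ on odd strings. Thus $0\le g_{s,\alpha}\le2$ and $\sum_\alpha g_{s,\alpha}=1+\chi$.

Strings at site $s$ carry the product measure with mean $b_s$. The functions $\psi_J(z)=\prod_{j\in J}\psi(z_j)$, where $\psi(t)=(t-b_s)/\sqrt{1-b_s^2}$, form an orthonormal basis. For $g=\sum_J\hat g(J)\psi_J$, put
$$\operatorname{Inf}_j(g)=\sum_{J\ni j,\ |J|\le d}\hat g(J)^2,\qquad Tg=\sum_J(1-\gamma)^{|J|}\hat g(J)\psi_J .$$
The operator $T$ averages over resampling each coordinate with probability $\gamma$. Call $u$ *regular* if $\operatorname{Inf}_j(g_{s,\alpha})\le\kappa$ for all $j,s,\alpha$.

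### 5.3. *Regular vertices*

Fix a regular $u$. We construct a random assignment to $\Psi$ that violates each clause $C$ about as often as the clauses generated from $(C,u)$ are violated.

At site $0$ we use the given values, so we may assume that all literals of $C$ at that site are false. Let $B_s\subseteq A_s$ consist of the assignments that falsify all literals of $C$ at site $s$, and let $g_s^C=\sum_{\alpha\in B_s}g_{s,\alpha}$. Given $C$ and $u$, the output clause is violated with probability
$$\frac{\mathbb E\prod_{s\in S_C}g^C_s(z^s)}{\mathbb E\prod_{s\in S_C}(1+\chi(z^s))}, \tag{6}$$
where the columns are now drawn from $\mu_C$ without conditioning.

*Smoothing.* By (T1), for every $s\in S_C$ the support of $\mu_C$ contains two points that differ only at $s$. So every nonempty product of coordinates has expectation of absolute value less than one, and the denominator of (6) is $1+o(1)$.

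For the same reason, the conditional expectation of $\psi(z_s)$ given the other coordinates under $\mu_C$ has $L^2$ norm at most some $c_0<1$. Conditioning on the other rows therefore sends the functions $\psi_J(z^s)$ to orthogonal functions of norm at most $c_0^{|J|}$. As in [16], we replace the factors $g_s^C$ by $Tg^C_s$ one at a time. By the Cauchy–Schwarz inequality, the numerator changes by at most
$$k2^k\max_{m\ge0}c_0^m\big(1-(1-\gamma)^m\big),$$
which is at most $\varepsilon$ for small $\gamma$.

*Truncation.* The vector $(Tg_{s,\alpha})_\alpha$ is nonnegative and has sum $1+T\chi$, where $|T\chi|\le(1-\gamma+\gamma|b_s|)^{2R}$. It is therefore within $o(1)$ of the probability simplex.

Let $Q_s$ be its part of degree at most $d$, regarded as a vector of multilinear polynomials in the numbers $\psi(z_j)$. Each component is changed by at most $2(1-\gamma)^d$ in $L^2$. Let $\operatorname{proj}$ be the Euclidean projection onto the simplex, which is 1-Lipschitz, and put
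$$H_s(t)=\sum_{\alpha\in B_s}\operatorname{proj}(Q_s(t))_\alpha\in[0,1]\qquad(t\in\mathbb R^{2R}).$$
For large $d$, (6) is within $2\varepsilon+o(1)$ of $\mathbb E\prod_sH_s(\psi(z^s))$, where $\psi$ acts entrywise.

*Passing to Gaussians.* We use the invariance principle [12,16] in the following form. Let a matrix have independent columns drawn from a fixed finitely supported distribution, whose coordinates have mean zero and variance one. Take a fixed number of multilinear polynomials, each in the entries of one row, of degree at most $d$ and $L^2$ norm at most $2$. Apply a fixed Lipschitz function to their values. Then there is a $\kappa>0$, independent of the polynomials and of the number of columns, with this property: if all influences are at most $\kappa$, the expectation changes by at most $\varepsilon$ when the columns are replaced by centred Gaussians with the same covariance.

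Since $u$ is regular, (6) is within $3\varepsilon+o(1)$ of
$$\mathbb E\prod_{s\in S_C}H_s(G^s), \tag{7}$$
where the rows $G^s$ form a Gaussian matrix with independent columns of covariance $\Sigma_C$.

*Changing the covariance.* We replace $\Sigma_C$ by $W_C$, with an error that must not depend on $R$. Put $\lambda=\lambda_C$ and $\tilde H_s(t)=\mathbb EH_s(t+\sqrt\lambda X)$, where $X$ is a standard Gaussian vector. The function $\tilde H_s$ is smooth. Its derivative in a unit direction $a$ is $\lambda^{-1/2}\mathbb E[H_s(t+\sqrt\lambda X)\,a^TX]$, so $\|\nabla\tilde H_s\|\le\lambda^{-1/2}$.

By (T2), the two versions of (7) are expectations of $\prod_s\tilde H_s$ under the covariances $\Sigma_C-\lambda I$ and $W_C-\lambda I$. Interpolate linearly between these matrices. Their diagonals agree, so Gaussian integration by parts gives the derivative
$$\sum_{s<t}(W_C-\Sigma_C)_{st}\ \mathbb E\Big[\nabla\tilde H_s^T\,\nabla\tilde H_t\prod_{s'\ne s,t}\tilde H_{s'}\Big].$$
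By (T2), its absolute value is at most $k^2\varepsilon$.

*The assignment.* Let $G$ be one standard Gaussian matrix with $2R$ rows. Given $G$, choose independently at each site $s$ an element of $A_s$ from the distribution $\operatorname{proj}(Q_s(Gw_s))$. This procedure does not depend on $C$, and it violates $C$ with the probability (7) for the covariance $W_C$. Averaging over $C$ gives
$$\Pr[\text{the output clause is satisfied}\mid u]\le\operatorname{opt}(\Psi)+O(\varepsilon)+o(1) \tag{8}$$
for every regular $u$.

### 5.4. *Irregular vertices*

Now suppose that $\operatorname{Inf}_j(g_{s,\alpha})>\kappa$ at $u$. We show that the coordinate $\pi_e(j)$ is influential at many neighbours of $u$.

Draw $z$ from the product measure of site $s$, conditioned on being even, and then draw a compatible edge $e=(u,v)$. Write $z=x\circ\pi_e$, and let $\mathbb E^*$ denote expectation for this experiment. The symbol $\mathbb E$ will refer to the product measure.

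By richness, the probability of a pair $(e,x)$ depends only on the number $m$ of entries $-1$ in $x$. So $e$ is a uniform edge at $u$, and $x$ is independent of $e$. With $q=(1-b_s)/2$, the density of $x$ with respect to the product measure is
$$\omega(m)=\frac{2}{1+b_s^{2R}}\cdot\frac{\binom{2R}{2m}}{\binom Rm}\,q^m(1-q)^{R-m}.$$

Put $t=(m-qR)/\sqrt{Rq(1-q)}$. The local limit theorem gives $\omega=\sqrt2e^{-t^2/2}+o(1)$, uniformly for bounded $t$. Moreover,
$$\frac{\omega(m+1)}{\omega(m)}=\frac{(2R-2m-1)q}{(2m+1)(1-q)}$$
is decreasing and equals one at $m=qR-1/2$. Hence $\omega\le2$ everywhere when $R$ is large.

By hypercontractivity [17, chapter 10], every polynomial $P$ of degree at most $d$ satisfies $\mathbb EP^4\le c_1(\mathbb EP^2)^2$, with $c_1$ depending only on $d$ and the template. Choose $t_0$ with $\Pr(|t|>t_0)\le1/(4c_1)$. By the Cauchy–Schwarz inequality, the region $|t|>t_0$ contributes at most half of $\mathbb EP^2$. Outside it, $\omega$ is bounded below. For large $R$ we therefore have
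$$\mathbb EP^2\le c_2\,\mathbb E[\omega P^2]. \tag{9}$$

Let $h$ be the sum of the terms of $g_{s,\alpha}$ with $j\in J$ and $|J|\le d$, scaled to have norm one. Then $\mathbb E[g_{s,\alpha}h]>\sqrt\kappa$. Since $\mathbb E(1+\chi)\le2$, it follows that
$$\mathbb E^*\big[\mathbf 1\{f_{s,v}(x)=\alpha\}\,h(z)\big]\ge\sqrt\kappa/2. \tag{10}$$

Let $h^{(i)}$ be the sum of the terms of $h$ that involve coordinate $i$, so that $\sum_i\mathbb E(h^{(i)})^2\le d$. Let $j'$ be the partner of $j$ under $\pi_e$, and put $h_e=h-h^{(j')}$.

Given $z$, the index $j'$ is uniform among the other coordinates with the value $z_j$. There are at least $c_3R$ of these, except with exponentially small probability. The density of $z$ is at most $2$, and all $|h^{(i)}|$ are bounded by a polynomial in $R$. Thus
$$\mathbb E^*(h-h_e)^2\le\frac{2d}{c_3R}+o(1)=o(1).$$
In particular $\mathbb E^*h_e^2\le3$ for large $R$, and we may replace $h$ by $h_e$ in (10) at a cost of $o(1)$.

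Put $P_e(x)=h_e(x\circ\pi_e)$. This polynomial has degree at most $d$. It is the product of $\psi(x_{\pi_e(j)})$ and a function of the other coordinates, so every term in its expansion involves $\pi_e(j)$. By (9), the average of $\mathbb EP_e^2$ over $e$ is at most $3c_2$.

Let $F_{v,s,\alpha}=\omega\cdot\mathbf 1\{f_{s,v}=\alpha\}$. This function does not depend on $u$. From (10) and the Cauchy–Schwarz inequality,
$$\frac{\sqrt\kappa}{2}-o(1)\le\operatorname{avg}_e\,\mathbb E[F_{v,s,\alpha}P_e]\le\Big(3c_2\operatorname{avg}_e\operatorname{Inf}_{\pi_e(j)}(F_{v,s,\alpha})\Big)^{1/2}.$$
For large $R$, the last average is therefore at least $\kappa/(13c_2)$.

Now label each irregular $u$ by its coordinate $j$. To label $v$, choose a pair $(s,\alpha)$ uniformly, and then choose the label $l$ with probability at least $\operatorname{Inf}_l(F_{v,s,\alpha})/(4d)$. This is possible because $0\le F_{v,s,\alpha}\le2$, so the influences have sum at most $4d$. At every irregular vertex, the expected fraction of satisfied edges is at least
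$$\frac{\kappa}{52\,c_2\,d\sum_s|A_s|},$$
which is independent of $R$.

Suppose that the game has value at most $\beta$, with $\beta$ sufficiently small. Then step 1 of the reduction chooses an irregular vertex with probability at most $\varepsilon$. By (5) and (8), the new formula has optimum at most $\rho(\mathbf p)+O(\varepsilon)$. Rescaling $\varepsilon$ gives our main result.

**Theorem 5.4.** Assume conjecture 5.1. For every $k$, every rational profile $\mathbf p=(p_1,\dots,p_k)$ and every $\varepsilon>0$, it is NP-hard to distinguish satisfiable formulae with profile $\mathbf p$ from those with optimum at most $\rho(\mathbf p)+\varepsilon$, provided that $\rho(\mathbf p)+\varepsilon<1$. In particular, for rational $0<p\le p_0$ and $0<\varepsilon<p$, it is NP-hard to satisfy weight more than $1-p+\varepsilon$ in a satisfiable $(2+p)$-SAT formula.

By theorem 4.2 this is tight. Under the conjecture, satisfiable and almost satisfiable formulae thus have the same approximation threshold for every profile.

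## 6. Other constraints in place of the 3-clauses

### 6.1. *Arbitrary relations*

Let $P\subseteq\{-1,1\}^r$, and consider instances with 2-clauses of weight $1-p$ and $P$-constraints of weight $p$. If $P$ is a 2-CNF, that is, a conjunction of clauses of length at most two, then satisfiable instances can be solved exactly. Otherwise there are $t^1,t^2,t^3\in P$ whose coordinatewise majority $t$ is not in $P$ [21].

Start from the formulae of theorem 5.4 with $p=1/24$. Replace each clause $a_1\vee a_2\vee a_3$, of weight $w$, by the following constraints on new variables $y_1,\dots,y_r$, each of weight $w$:
$$P(y_1,\dots,y_r),\qquad (y_i=t_i)\vee a_{j(i)}\quad(i=1,\dots,r).$$
Here $j(i)$ is the unique $j$ with $t^j_i\ne t_i$ if there is one, and $j(i)=1$ otherwise.

If $a_j$ is true, then $y=t^j$ satisfies all these constraints. Conversely, if $P(y)$ holds then $y\ne t$, so either the old clause is true or one of the new 2-clauses is violated.

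Define the *gain* of an assignment as the satisfied weight of the 3-clauses, or of the $P$-constraints, minus the violated weight of the 2-clauses. The replacement preserves satisfiability and does not increase the maximum gain. After normalization, the $P$-constraints have weight $1/(r+24)$. Any smaller weight is obtained by adding a 2-clause on new variables.

**Theorem 6.1.** Assume conjecture 5.1, and let $P$ be an $r$-ary Boolean relation that is not a 2-CNF. For rational $0<p\le1/(r+24)$ and $0<\varepsilon<p$, it is NP-hard to distinguish satisfiable instances from those with optimum at most $1-p+\varepsilon$.

### 6.2. *Long clauses*

Now let the constraints of weight $p$ be $k$-clauses. Solve the 2-SAT part, and flip each variable independently with probability $t\le1/2$. A 2-clause is violated with probability at most $t$, and a $k$-clause with probability at most $(1-t)^k$. For the best $t$, the expected violated weight is at most
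$$\Lambda_k(p)=\min_{0\le t\le1/2}\big[(1-p)t+p(1-t)^k\big].$$
We have $\Lambda_k(p)<p$ exactly when $p>1/(k+1)$. So the number $24$ in theorem 6.1 cannot be replaced by a number less than $1$.

We show that this simple algorithm is asymptotically optimal. Fix $\varepsilon\in(0,1/3)$ and let $0<p\le1-\varepsilon$. Using $(1-t)^k\ge\max\{0,1-kt\}$ for the lower bound and $t=(\ln k)/k$ for the upper bound, we get
$$p\varepsilon/k\le\Lambda_k(p)\le(1+\ln k)/k. \tag{11}$$

We start from games with arbitrary maps $\pi_{uv}:[K]\to[K]$ on a simple bipartite graph. By the PCP and parallel repetition theorems [2,20], there is a $K=K(\varepsilon)$ for which it is NP-hard to distinguish value $1$ from value at most $\varepsilon^2/2$. Vertices are always chosen with probability proportional to their degree.

Introduce variables $b_{u,a}$ and $y_{u,a,m}$ for $u\in U$, $a\in[K]$ and $m\in[k^4]$. There are three groups of clauses.

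1. *Weight $\varepsilon(1-p)$.* Choose $v\in V$, two independent random neighbours $u,u'$, and independent uniform labels $a,a'$. If $\pi_{uv}(a)\ne\pi_{u'v}(a')$, output $\neg b_{u,a}\vee\neg b_{u',a'}$. Otherwise output a fixed 2-clause on new variables.
2. *Weight $(1-\varepsilon)(1-p)$.* Choose $u$ and a uniform pair $(a,m)$, and output $y_{u,a,m}\Rightarrow b_{u,a}$.
3. *Weight $p$.* Choose $u$ and $k$ independent uniform pairs $(a,m)$, conditioned on the pairs being distinct and on every label occurring. Output the disjunction of the corresponding $y_{u,a,m}$.

The condition in group 3 fails with probability at most $k^{-2}+Ke^{-k/K}$, which is at most $\varepsilon^2/k$ for large $k$.

If the game has value $1$, make $b_{u,a}$ and $y_{u,a,m}$ true exactly when $a$ is the label of $u$. This extends to a satisfying assignment.

Suppose that the value is at most $\varepsilon^2/2$. Fix an assignment, and let $U'$ be the set of $u$ for which some $b_{u,a}$ is true. Label each $u\in U'$ by such an $a$, and label the rest of $U$ arbitrarily. In the experiment of group 1, the labels of $u$ and $u'$ have the same image with probability at most $\varepsilon^2/2$. Indeed, this is the expected value of the labelling that gives $v$ the image of the label of a random neighbour.

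If $U'$ has measure at least $\varepsilon$, then $u,u'\in U'$ with probability at least $\varepsilon^2$, by the Cauchy–Schwarz inequality. The violated weight in group 1 is then at least $\varepsilon^4/(2K^2)$. By (11), this exceeds $\Lambda_k(p)$ for large $k$.

Otherwise, consider any $u\notin U'$, and let $t$ be the fraction of its variables $y_{u,a,m}$ that are true. Conditional on $u$, the violated weight in groups 2 and 3 is at least
$$(1-\varepsilon)(1-p)t+p(1-t)^k-p\varepsilon^2/k\ \ge\ (1-2\varepsilon)\Lambda_k(p).$$
Here we used (11), and the fact that $(1-p)t\ge\varepsilon/2\ge\Lambda_k(p)$ when $t>1/2$ and $k$ is large. These vertices have measure at least $1-\varepsilon$, which proves the last theorem.

**Theorem 6.2.** For every $\varepsilon\in(0,1/3)$ there is a $k_0$ such that the following holds for each $k\ge k_0$ and each rational $p\in(0,1-\varepsilon]$. Among formulae with 2-clauses of weight $1-p$ and $k$-clauses of weight $p$, it is NP-hard to distinguish satisfiable ones from those in which every assignment violates weight at least $(1-3\varepsilon)\Lambda_k(p)$. On satisfiable formulae, expected violated weight at most $\Lambda_k(p)$ is achieved in polynomial time.

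For fixed $p\in(0,1)$, the threshold is thus asymptotic to $(1-p)(\ln k)/k$. For $p=c/k$, the quantity $k\Lambda_k(p)$ tends to $c$ if $c\le1$, and to $1+\ln c$ if $c\ge1$. In this limit the transition is located exactly.

## 7. Conclusions and future research

We have studied how well a satisfiable formula can be approximated when the proportions of its clause lengths are prescribed. Under conjecture 5.1, the canonical semidefinite relaxation gives the best possible guarantee for every such mixture. For $(2+p)$-SAT, this guarantee is that of the 2-SAT part alone up to a critical value $p_0$, and is strictly larger beyond it. This is a worst-case counterpart of the change in behaviour observed for random formulae in [8,15].

It remains to find $p_0$, which we have only confined to $[1/24,\,0.092)$, and to decide whether $\rho$ has a corner there. It would also be of interest to prove the case $p\le p_0$ of theorem 5.4 without conjecture 5.1.
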